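# THE SELECTION OF CONVENTIONS BY SAMPLING ERROR

Claude

*Autonomous unpublished manuscript*

In Young's adaptive play, agents reply optimally to a sample of $k$ of the last $m$ plays and occasionally make mistakes. The usual analysis lets the mistakes vanish first, and its prediction depends on how they vanish. We show that the same model contains a second selection mechanism. Suppose that the game is nondegenerate, that samples are large and uniformly drawn, and that every mistake probability $\varepsilon$ satisfies $k\ll\log(1/\varepsilon)\ll m$. Within this range mistakes may depend arbitrarily on the player, the strategy, and the history. Resistances are then integrals of relative entropy that involve neither the mistakes nor any strictly dominated strategy. We obtain a sufficient condition for selection in $n$-person games, and a tree formula when the limiting dynamics have finitely many recurrent classes. Without that finiteness assumption we prove three results for two-person games. A strict $(p_1,p_2)$-dominant equilibrium with $p_1+p_2<1$ is selected. In Young's $3\times3$ counterexample to risk dominance, the risk dominant equilibrium is selected. Among finitely many contracts drawn from a convex bargaining set, the Nash bargaining solution is selected whenever it is available. Neither end of the range can be removed: if $\log(1/\varepsilon)$ may be a small multiple of $k$ or a large multiple of $m$, any convention can be made to prevail.

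KEYWORDS: Stochastic stability, adaptive play, state-dependent mistakes, large deviations, Nash bargaining solution.

> One precedent creates another.
> Junius

## 1. INTRODUCTION

A CONVENTION CAN BE UNDERMINED in two ways. People may depart from it by accident, although they know what others are doing. Or they may act sensibly on misleading information. A tenant who happens to hear of three farms let on unusual terms asks for those terms himself, and so becomes a fourth precedent. Which of these forces determines the conventions that prevail in the long run?

The model of Young (1993) contains both, but the theory of stochastic stability developed there, and in Foster and Young (1990) and Kandori, Mailath, and Rob (1993), gives the decisive role to the first. One counts the mistakes needed to upset each convention, and misleading samples cost nothing. The prediction therefore rests on the part of the model about which least is known. Bergin and Lipman (1996) showed that any convention can be made stochastically stable if mistake probabilities vanish at different rates in different states. Kim and Wong (2010) showed, in the model of Kandori, Mailath, and Rob, that adding strictly dominated strategies can have the same effect.

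We shall show that, when memory is long and samples are large, there is a wide range of mistake probabilities over which the roles are reversed. Mistakes supply the first few instances of a new behavior, and sampling error determines whether it spreads. The resulting resistances are determined by the payoffs of the strategies that survive iterated strict dominance.

This yields selection theorems that hold simultaneously for *all* specifications of the mistakes in that range. They agree with the standard theory in $2\times2$ games, but they overturn two of its best-known conclusions. Young's example in which evolution rejects an efficient and risk dominant equilibrium is reversed. In convex contract problems, where counting mistakes leads to the Kalai–Smorodinsky solution (Young (1998a; 1998b, Chapter 9)), sampling error leads to the Nash solution.

## 2. OUTLINE OF THE ARGUMENT

The reason for the reversal is a comparison of magnitudes. A misleading sample has probability roughly $e^{-kI}$, where $I$ is a relative entropy. To displace a convention, a positive fraction of the $m$ remembered plays must be replaced. If this is done by misleading samples, the logarithm of its probability is of order $-km$.

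The process must be started by about $k$ mistakes, which contribute $-k\log(1/\varepsilon)$. This is the term that dominates when $\varepsilon\to0$ first, but it is negligible when $\log(1/\varepsilon)\ll m$. Doing the whole job by mistakes contributes $-m\log(1/\varepsilon)$, which is prohibitive when $\log(1/\varepsilon)\gg k$. Between these bounds the mistakes drop out.

Earlier responses to Bergin and Lipman derive or restrict the form of the mistakes (van Damme and Weibull (2002), Blume (2003)). The closest in spirit is Lee, Szeidl, and Valentinyi (2003), who show that contagion in a large, locally interacting population protects risk dominance in $2\times2$ games against state-dependent mistakes. Robson and Vega-Redondo (1996) show that randomness in matching can change the selected equilibrium.

Sampling is known to select equilibria without any rare events under conditions such as $1/k$-dominance, which become very demanding as $k$ grows (Oyama, Sandholm, and Tercieux (2015); see also Osawa (2026)). Aurell and Karreskog (2020) prove concentration on minimal curb sets in a recency-weighted version of adaptive play. That the order of limits can matter in evolutionary models was stressed by Binmore and Samuelson (1997), while Sandholm (2010) shows that it does not matter for noisy best replies in two-strategy population games.

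Our methods descend from Freidlin and Wentzell (1984). Theorem 1 adapts the radius–coradius argument of Ellison (2000). Theorem 2 uses the balance of flows across cuts, as in Puhalskii (2020). Transition costs in evolutionary games were treated as control problems by Staudigl (2012) and Sandholm and Staudigl (2016). In those papers the running cost comes from an assumed model of mistakes, whereas here it comes from the law of the sample.

## 3. ADAPTIVE PLAY WITH ARBITRARY MISTAKES

Let $\Gamma$ be an $n$-person game with finite strategy sets $S_i$, and let $S=\prod S_i$. A *belief* of player $i$ is a probability distribution on $S_{-i}$. A *convention* is a strict, pure strategy Nash equilibrium $c\in S$.

The state $h\in S^m$ lists the last $m$ plays, and $x(h)\in\Delta(S)$ is their frequency distribution. In each period every player independently draws $k$ of these plays, uniformly and without replacement. He computes a best reply to the frequencies of $s_{-i}$ in his sample, breaking ties uniformly. Let $p_i(a|h)$ be the probability that this reply is $a$. With probability $\varepsilon_i(a|h)>0$ he disregards the sample and plays $a$. Thus the next play is $s$ with probability

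$$P(s|h)=\prod_i\Big[\Big(1-\sum_a\varepsilon_i(a|h)\Big)p_i(s_i|h)+\varepsilon_i(s_i|h)\Big],\tag{1}$$

and the oldest play is forgotten. Let $\mu$ be the unique stationary distribution. Our only restriction on the mistakes is that, for a large number $A$,

$$k\ge A\qquad\text{and}\qquad e^{-m/A}\le\varepsilon_i(a|h)\le e^{-Ak}\quad\text{for all }i,a,h.\tag{2}$$

This forces $m\ge A^2k$. If $k$ is large and the mistake probabilities are confined to a fixed compact subinterval of $(0,e^{-Ak}]$, then (2) holds for every sufficiently long memory.

SELECTION: A set $\mathcal C$ of conventions is *selected* if for every $\delta>0$ there is an $A$ such that every process satisfying (2) has

$$\mu\{h:\ x(h)(c)>1-\delta\text{ for some }c\in\mathcal C\}\ge1-e^{-km/A}.$$

Let $S_i^0=S_i$, and let $S_i^{l+1}$ be the set of best replies to beliefs on $S^l_{-i}$. These sets decrease to the set $S_i^*$ of strategies that survive iterated strict dominance. All best replies to beliefs on $S^*_{-i}$ lie in $S_i^*$.

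NONDEGENERATE GAME: $\Gamma$ is *nondegenerate* if every $a\in S_i^*$ is the unique best reply to some belief on $S^*_{-i}$.

This condition fails only on a null set of payoffs, and we assume it throughout. A sequence of processes is *admissible* if it satisfies (2) with $A\to\infty$. Limits, and the word "eventually," refer to such sequences. We write $N=km$.

## 4. ASYMPTOTIC BEHAVIOR WHEN MEMORY IS LONG

Let $D(z\|y)=\sum z\log(z/y)$. For a nonnegative vector $x$ on $S$ with marginal $x_{-i}$, define

$$I_i(a|x)=\min\{D(z\|x_{-i}):a\text{ is a best reply to the belief }z\},\qquad I(s|x)=\sum_iI_i(s_i|x),$$

where $\min\emptyset=\infty$. On $\Delta(S)$ the function $I_i(a|\cdot)$ is nonnegative, and it vanishes exactly where $a$ is a best reply. Clearly

$$x'\ge\theta x\quad\text{implies}\quad I_i(a|x')\le I_i(a|x)+\log(1/\theta).\tag{3}$$

Hence $I_i$ is upper semicontinuous in $x$. It is lower semicontinuous because $D$ is. So $\min(I,K)$ is continuous on $\Delta(S)$ for every finite $K$.

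A *record* is a measurable function $g:[0,1]\to\Delta(S)$, and $\bar g=\int g$ is its mean. The distance between two records is the supremum, over intervals $W$, of $\|\int_W(g-g')\|_1$. This metrizes weak convergence, so the space $\mathcal R$ of records is compact. We regard states as step functions and conventions as constant records. Let $\mathcal R^*$ be the closed set of records supported on $S^*$, and let $G^\delta$ be the open $\delta$-neighborhood in $\mathcal R$ of a set $G$.

A *path* of integer length $T\ge1$ is a measurable function $b:[-1,T]\to\Delta(S)$, or equivalently the sequence $g_0,\dots,g_T$ of its unit segments. Its *cost* is

$$L(b)=\int_0^T\sum_sb(t)(s)\,I(s|x(t))\,dt,\qquad x(t)=\int_{t-1}^tb,\tag{4}$$

where $0\cdot\infty=0$. Let $L_K$ be the same integral with $\min(I,K)$ in place of $I$. Each $L_K$ is continuous on $\mathcal R^{T+1}$, so $L=\sup_KL_K$ is lower semicontinuous. Paths lie in $\mathcal R^*$ unless we say otherwise.

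A path is *free* if its cost is zero. An infinite free path starts from every $g\in\mathcal R^*$. To see this, approximate $g$ by states in $(S^*)^m$ and let the players reply optimally to the entire memory for $m$ periods. Then $L_K\to0$ for every $K$ as $m\to\infty$. Any limit point is a free path of length one, and the construction can be repeated.

RESISTANCE: For $g,g'\in\mathcal R^*$, the *resistance* $r(g,g')$ is the limit as $\delta\downarrow0$ of the infimum of $L$ over paths that start within $\delta$ of $g$ and end within $\delta$ of $g'$. The resistance between closed sets is the least resistance between their members.

The function $r$ is lower semicontinuous by construction. It is finite, because by (3) a path of length two whose middle segment is uniform on $S^*$ has finite cost. It satisfies the triangle inequality, as we show in the Appendix.

A record is *recurrent* if $r(g,g)=0$. Conventions are recurrent, as are all limit points of infinite free paths. The relation $r(g,g')=r(g',g)=0$ partitions the recurrent records into closed sets, called the *recurrent classes*.

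RADIUS: A *fence* around a convention $c$ is a closed set $F\subset\mathcal R^*\setminus\{c\}$ such that every infinite free path starting outside $F$ converges to $c$. The *radius* $R(c)$ is the supremum of $r(c,F)$ over all fences.

The radius is positive. Since $c$ is strict, there are $\theta_0,\kappa>0$ such that $I(s|x)\ge\kappa$ whenever $s\ne c$ and $x(c)\ge1-\theta_0$. Along a path, $x(t)(c)$ falls no faster than the rate at which profiles other than $c$ are played. Hence, for $0<\theta\le\theta_0$,

$$F_\theta=\{g\in\mathcal R^*:\bar g(c)\le1-\theta\}\ \text{ is a fence, and }\ r(c,F_\theta)\ge\kappa\theta.\tag{5}$$

Call a record *negligible* if there are a neighborhood $O$ of it and a $\kappa>0$ such that $\mu(O)\le e^{-\kappa N}$ eventually, along every admissible sequence. If all records outside $\mathcal C$ are negligible, then $\mathcal C$ is selected. Indeed, the compact set $\{g:\bar g(c)\le1-\delta\text{ for all }c\in\mathcal C\}$ then has probability at most $e^{-\kappa N}$ eventually, for some $\kappa>0$. If no $A$ met the definition of selection, counterexamples for $A=1,2,\dots$ would form an admissible sequence violating this bound.

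Write $X\lesssim Y$ if, for every $B$ and every admissible sequence, $X\le Y+e^{-BN}$ eventually. The following lemma is proved in the Appendix.

LEMMA 1: *If $G\subset\mathcal R$ is closed and disjoint from $\mathcal R^*$, then $\mu(G)\lesssim0$. Further, let $K_1,\dots,K_J$ be disjoint, nonempty, closed subsets of $\mathcal R^*$ such that every infinite free path comes arbitrarily close to their union, and let $\eta>0$. Each of the following holds for all sufficiently small $\delta$.*

(i) *For a nonempty closed set $G\subset\mathcal R^*$,*

$$\mu(G^\delta)\lesssim\max_a\mu(K_a^\delta)\,e^{-N(r(K_a,G)-\eta)}.$$

(ii) *Let $\mathcal A\subset\{1,\dots,J\}$. Let $E$ be a closed subset of some $K_a$ with $a\in\mathcal A$, and let $g'$ be a recurrent record in some $K_b$ with $b\notin\mathcal A$. If $r(g,g')\le\bar r$ for all $g\in E$, then*

$$\mu(E^\delta)\,e^{-N(\bar r+\eta)}\lesssim\max_{j\notin\mathcal A,\ l\in\mathcal A}\mu(K_j^\delta)\,e^{-N(r(K_j,K_l)-\eta)}.$$

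THEOREM 1: *Let $c$ be a convention of a nondegenerate $n$-person game. Every $g\in\mathcal R^*\setminus\{c\}$ with $r(g,c)<R(c)$ is negligible. If this inequality holds for all $g\in\mathcal R^*$, then $c$ is selected.*

PROOF: Choose a fence $F$ with $r(g,c)<r(c,F)$. If $g\notin F$, then $r(g,c)=0$, and by (5) we may replace $F$ by a fence $F_\theta$ containing $g$. So assume that $g\in F$. Apply Lemma 1(ii) with $K_1=\{c\}$, $K_2=F$, $\mathcal A=\{2\}$, $E=\{g\}$, and $g'=c$. It gives

$$\mu(\{g\}^\delta)\lesssim e^{-N(r(c,F)-r(g,c)-2\eta)},$$

which proves the first claim when $\eta$ is small. The second follows because records outside $\mathcal R^*$ are negligible by Lemma 1. ∎

Suppose next that there are finitely many recurrent classes $K_1,\dots,K_J$. This is the counterpart of the finiteness condition of Freidlin and Wentzell (1984, Chapter 6). Put $r_{ab}=r(K_a,K_b)$; by the triangle inequality it can be computed from any members of the two classes. An *$a$-tree* is a spanning tree on $\{1,\dots,J\}$ directed toward $a$. The *potential* $\gamma_a$ is the least total resistance of an $a$-tree.

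THEOREM 2: *If a nondegenerate $n$-person game has finitely many recurrent classes, then every record outside the classes of least potential is negligible. In particular, if those classes are conventions, the set of them is selected.*

PROOF: Let $v_a=\gamma_a-\min_b\gamma_b$. Consider an auxiliary chain on $\{1,\dots,J\}$ that moves from $a$ to $b\neq a$ with probability $\zeta^{r_{ab}}/J$. Its stationary probability at $a$ is proportional to the sum, over $a$-trees, of the products of the transition probabilities (Freidlin and Wentzell (1984, Chapter 6, Lemma 3.1)). It is therefore of exact order $\zeta^{v_a}$ as $\zeta\to0$. The flows into and out of any nonempty proper subset $\mathcal A$ are equal, so

$$\min_{a\in\mathcal A,\,b\notin\mathcal A}(v_a+r_{ab})=\min_{a\in\mathcal A,\,b\notin\mathcal A}(v_b+r_{ba})=:M(\mathcal A).\tag{6}$$

Fix $\eta>0$ and a small $\delta$. Put $\psi_a=-N^{-1}\log\mu(K_a^\delta)$ and $\Delta_a=\psi_a-v_a$, and number the classes so that $\Delta_1\le\dots\le\Delta_J$. Since some $v_a$ is zero, $\Delta_J\ge0$. Lemma 1(i) with $G=\mathcal R^*$ gives $\min_a\psi_a\le2\eta$ eventually, so $\Delta_1\le2\eta$. For $\mathcal A=\{1,\dots,j\}$ with $j<J$, Lemma 1(ii) and (6) give, eventually,

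$$\Delta_j+M(\mathcal A)\ge\min\{\Delta_{j+1}+M(\mathcal A),\,B\}-3\eta.$$

Taking $B$ large, we obtain $\Delta_{j+1}\le\Delta_j+3\eta$ successively for $j=1,\dots,J-1$. Thus $|\psi_a-v_a|\le3J\eta$ for all $a$. By Lemma 1(i), a record $g\in\mathcal R^*$ is therefore negligible unless $v_a=r(K_a,g)=0$ for some $a$.

In that case follow a free path from $g$ to find $b$ with $r(g,K_b)=0$. Then $r_{ab}=0$. Let $\mathcal A=\{j:r_{bj}=0\}$. Every edge leaving $\mathcal A$ has positive resistance. If $a\notin\mathcal A$, the left side of (6) would be positive and the right side zero. Hence $r_{ba}=0$, so $r(g,K_a)=0$, and $g$ belongs to the minimizing class $K_a$. ∎

Resistances, radii, potentials, and nondegeneracy all depend only on the game restricted to $S^*$. We therefore have the following.

COROLLARY: *A selection established by Theorem 1 or Theorem 2 holds in every game that reduces to the same game under iterated strict dominance.*

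The remaining results do not use the finiteness assumption of Theorem 2.

## 5. THE BOUNDS ON THE MISTAKES

The next result shows that both orders of magnitude in (2) are the right ones.

THEOREM 3: *Let $c$ be any convention. There are constants $\alpha,\beta,\theta>0$ with the following property. Take an admissible sequence and alter it in one of two ways:*

(i) *set $\varepsilon_i(c_i|h)=e^{-\alpha k}$ for all $i$ and $h$; or*

(ii) *set all mistake probabilities equal to $e^{-\beta m}$ in states having at most $2\theta k$ plays other than $c$.*

*Then $\mu\{h:x(h)(c)\ge1-\delta\}\to1$ for every $\delta>0$.*

PROOF: Choose $\theta$ so that each $c_i$ is the unique best reply to all beliefs with $z(c_{-i})\ge1-3\theta$. Call a play *deviant* if it differs from $c$, and observe the process every $m$ periods.

(i) By the sampling estimate in Lemma 4 of the Appendix, there is a $\kappa>0$ such that a deviant play eventually has probability at most $e^{-\kappa k}$ whenever at most $2\theta m$ plays in memory are deviant. Start with at most $\theta m$ deviant plays, and let $\delta\le\theta$. Summing over the dates of the first $\lceil\delta m\rceil$ new deviant plays, we see that the next observed state has more than $\delta m$ of them with probability at most $2^me^{-\kappa\delta N}$.

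From any state, the next observed state is $c$ with probability at least $e^{-n\alpha N}$. By balance of flows, the states with more than $\theta m$ deviant plays have total probability at most $2^me^{-(\kappa\theta-n\alpha)N}$. This tends to zero if $n\alpha<\kappa\theta$. The preceding estimate and stationarity then give the claim.

(ii) In the altered states a deviant play requires a mistake. Hence, from a state with at most $\theta k$ deviant plays, the next observed state has more than $\theta k$ with probability at most

$$\Big(m\sum_i|S_i|\,e^{-\beta m}\Big)^{\lceil\theta k\rceil}\le e^{-N(\beta\theta-o(1))}.$$

From any state, $k$ successive plays of $c$ have probability at least $e^{-nkm/A}=e^{-o(N)}$. After $j\ge k$ of them, a sample consists entirely of $c$ with probability at least $\binom jk/\binom mk\ge(j/em)^k$. Since $m!\ge(m/e)^m$, the next observed state is $c$ with probability at least $e^{-N(2n+o(1))}$. Balance of flows proves the claim if $\beta\theta>2n$. ∎

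## 6. THE 2×2 CASE AND p-DOMINANCE

From now until the Appendix there are two players, and $x_i$ denotes the marginal of $x$ on $S_i$. In this section and the next, $j$ denotes the opponent of $i$. For $0<p<1$ let

$$d_p(y)=p\log\frac py+(1-p)\log\frac{1-p}{1-y}\quad\text{if }y<p,\qquad d_p(y)=0\quad\text{if }y\ge p.$$

Relative entropy does not increase under a random map to $\{0,1\}$. Hence, for any function $\phi$ with values in $[0,1]$,

$$z\cdot\phi\ge p\quad\text{implies}\quad D(z\|y)\ge d_p(y\cdot\phi).\tag{7}$$

On $(0,p)$ the slope of $d_p$ is $-(p-y)/(y(1-y))$. For $\lambda>0$ let $\xi_p(\lambda)$ be the point at which the slope is $-\lambda$. With $\tau=4\lambda/(1+\lambda)^2\le1$,

$$\xi_p(\lambda)=\frac{1+\lambda}{2\lambda}\Big(1-\sqrt{1-\tau p}\Big)=\frac{2p}{(1+\lambda)(1+\sqrt{1-\tau p})}.\tag{8}$$

This function decreases from $p$ to $0$ as $\lambda$ increases, and Fubini's theorem gives

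$$d_p(y)=\int_0^\infty(\xi_p(\lambda)-y)_+\,d\lambda.\tag{9}$$

The basic quantity in what follows is

$$C(p,q)=\int_0^\infty\xi_p(\lambda)\,\xi_q(\lambda)\,d\lambda.$$

It is symmetric, continuous on $[0,1)^2$, and strictly increasing in each argument when both are positive. By a change of variable,

$$C(p,p)=2\int_0^p\frac{p-y}{1-y}\,dy=2\,[\,p+(1-p)\log(1-p)\,].\tag{10}$$

By (8), $pq\le C(p,q)\le4pq$. Thus $C$ behaves like the *product* of the players' thresholds, whereas Young's resistance is proportional to their *minimum*. One side can make mistakes by itself, but each side can be misled only by what the other has done.

The next two lemmas bound the cost of leaving a convention and the cost of reaching one.

LEMMA 2: *Let $c$ be a convention. Let $w$ and $f_{ia}$ ($a\ne c_i$) be positive continuous functions on $(0,\infty)$, with $w$ integrable, and put*

$$Z_i(\lambda,x)=\Big(1-\sum_{a\ne c_i}\frac{x_i(a)}{f_{ia}(\lambda)}\Big)_+.$$

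*Suppose that, for both players, all $a\ne c_i$, and all $x\in\Delta(S)$,*

$$I_i(a|x)\ge\int_0^\infty\frac{w(\lambda)}{f_{ia}(\lambda)}\,Z_j(\lambda,x)\,d\lambda.\tag{11}$$

*Then $R(c)\ge\int_0^\infty w$.*

PROOF: The function $U(x)=\int wZ_1Z_2\,d\lambda$ is continuous, and $U(c)=\int w$. Along a path the derivative of $x_i(t)(a)$ is at most the marginal $b_i(t)(a)$. So for each $\lambda$ and almost every $t$,

$$-\frac d{dt}(Z_1Z_2)\le\sum_i\sum_{a\ne c_i}b_i(t)(a)\,\frac{Z_j}{f_{ia}}.$$

Multiply by $w$ and integrate over $t$ and $\lambda$. By (11), the decline in $U$ over any interval is at most the cost incurred in that interval. Hence $F=\{g\in\mathcal R^*:U(\bar g)=0\}$ satisfies $r(c,F)\ge\int w$.

On a free path starting outside $F$, the function $U$ remains positive. Then (11) makes every $a\ne c_i$ costly, so only $c$ is played. Thus $F$ is a fence. ∎

LEMMA 3: *Let $E\subset E'\subset S^*$ be nonempty product sets such that all best replies to beliefs on $E'_j$ lie in $E'_i$. Let $p_1,p_2>0$ and $p_1+p_2\le1$. Suppose that each player $i$ has a best reply in $E_i$ to every belief on $E_j'$ that gives $E_j$ probability at least $p_i$. Then from every record supported on $E'$ there is a path of cost at most $C(p_1,p_2)$ to a record supported on $E$.*

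PROOF: Let $x$ be supported on $E'$, and put $Y=x_j(E_j)$. Rescale $x_j$ on $E_j$ and on its complement so that $E_j$ has probability $\max(p_i,Y)$. This shows that

$$\min_{a\in E_i}I_i(a|x)\le d_{p_i}(Y),\tag{12}$$

the case $Y=0$ being trivial.

Parametrize the curve $(X_1,X_2)=(\xi_{p_2}(\lambda),\xi_{p_1}(\lambda))$ by $t=X_1+X_2\in[0,p_1+p_2]$. Each $X_i$ is increasing with slope at most one. Approximate the initial record by a state in $(E')^m$. In period $l\le(p_1+p_2)m$, let player $i$ choose the cheapest member of $E_i$ if $\lfloor mX_i(l/m)\rfloor$ has just increased, and a best reply to the entire memory otherwise. Afterwards, until period $2m$, let him always choose the cheapest member of $E_i$. All plays lie in $E'$.

No new play is forgotten during the first phase. So at time $t$ the share of $E_i$ in memory is at least $X_i(t)-O(1/m)$. During the second phase these shares cannot fall. By (12), any limit of these paths as $m\to\infty$ satisfies, for every $K$,

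$$L_K\le\int d_{p_1}(X_2)\,dX_1+d_{p_2}(X_1)\,dX_2.$$

By (9) and Fubini's theorem, the right side equals

$$\int_0^\infty\!\!\int_{\nu}^\infty\frac\partial{\partial\lambda}\Big[\big(\xi_{p_1}(\nu)-\xi_{p_1}(\lambda)\big)\big(\xi_{p_2}(\nu)-\xi_{p_2}(\lambda)\big)\Big]d\lambda\,d\nu=C(p_1,p_2).$$

The last segment of the limit path is supported on $E$. ∎

A convention $c$ is *$(p_1,p_2)$-dominant* if each $c_i$ is a best reply to every belief that gives $c_j$ probability at least $p_i$.

THEOREM 4: *In a nondegenerate two-person game, a $(p_1,p_2)$-dominant convention with $p_1+p_2<1$ is selected. In particular, in a $2\times2$ game with two strict equilibria, a strictly risk dominant equilibrium is selected.*

PROOF: We may assume that $p_1,p_2>0$. Since $c$ is strict, a strategy $a\ne c_i$ can be a best reply to $z$ only if $z(c_j)\le p_i$. By (7), $I_i(a|x)\ge d_{1-p_i}(1-x_j(c_j))$. By (9), this is (11) with $f_{ia}=\xi_{1-p_j}$ and $w=\xi_{1-p_1}\xi_{1-p_2}$. Lemma 2, and Lemma 3 with $E=\{c\}$ and $E'=S^*$, give

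$$r(g,c)\le C(p_1,p_2)<C(1-p_2,1-p_1)\le R(c)$$

for all $g\in\mathcal R^*$. Apply Theorem 1. In a $2\times2$ game let $p_i$ be the probability that makes $i$ indifferent. Strict risk dominance then says that $(1-p_1)(1-p_2)>p_1p_2$, that is, $p_1+p_2<1$. ∎

For mistakes of a common order that vanish first, results of this kind are due to Young (1993), Maruta (1997), and Ellison (2000). The point of Theorem 4 is that it holds for all mistakes satisfying (2). Its dominance condition is the one under which Kajii and Morris (1997) prove robustness to incomplete information.

## 7. THE 3×3 CASE

Young (1993, Example 3) considers the following game.

| | 1 | 2 | 3 |
|---|---|---|---|
| **1** | 6, 6 | 0, 5 | 0, 0 |
| **2** | 5, 0 | 7, 7 | 5, 5 |
| **3** | 0, 0 | 5, 5 | 8, 8 |

The equilibrium $(3,3)$ is efficient and risk dominates each of the others. Nevertheless, he shows that $(2,2)$ is the unique stochastically stable convention for large $k$ and $m\ge3k$. The reason is that mistaken plays of strategy 1 provide a cheap exit from $(3,3)$. Sampling error cannot use this exit so cheaply, because only an extreme sample recommends strategy 1.

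THEOREM 5: *In this game $(3,3)$ is selected.*

PROOF: Let $c=(3,3)$, $\phi=(1,5/8,0)$, and $Y=x_j\cdot\phi$. Strategy 2 does as well as strategy 3 against $z$ only if $5z_1+2z_2\ge3z_3$, that is, $z\cdot\phi\ge3/8$. Strategy 1 does as well as strategy 2 only if $z_1\ge7z_2+5z_3$, which implies $z\cdot\phi\ge z_1\ge5/6$.

Since $d_p(Y)$ is convex in $p$ and vanishes for $p\le Y$, the ratio $d_p(Y)/p$ is nondecreasing in $p$. Hence (7) gives

$$I_i(2|x)\ge d_{3/8}(Y),\qquad I_i(1|x)\ge d_{5/6}(Y)\ge\tfrac85\,d_{3/8}(Y).$$

These are the inequalities (11) for $f_{i1}=\xi_{3/8}$, $f_{i2}=\frac85\xi_{3/8}$, and $w=\frac85\xi_{3/8}^2$. By Lemma 2 and (10),

$$R(c)\ge\tfrac85\,C(\tfrac38,\tfrac38)>0.259.$$

If a belief gives $\{2,3\}$ probability at least $1/6$, it has a best reply in $\{2,3\}$. Against beliefs on $\{2,3\}$, strategy 1 is never optimal, and strategy 3 is optimal when $z_3\ge2/5$. Two applications of Lemma 3 give, for every $g$,

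$$r(g,c)\le C(\tfrac16,\tfrac16)+C(\tfrac25,\tfrac25)<0.030+0.188=0.218.$$

Apply Theorem 1. ∎

Thus the order of limits matters even when all mistakes have the same probability $\varepsilon$. Fix a large $k$. For every $m\ge3k$, society is almost always at $(2,2)$ once $\varepsilon$ is small enough. For every sufficiently small $\varepsilon$, it is almost always near $(3,3)$ once $m$ is large enough.

## 8. CONTRACT GAMES

In a *contract game* each player names one of finitely many contracts. If both name contract $j$, Row receives $a_j>0$ and Column receives $b_j>0$. Otherwise both receive zero. We assume that the pairs $(a_j,b_j)$ are distinct. The game is nondegenerate, and its conventions are the profiles $c_j=(j,j)$.

THEOREM 6: *Let $X\subset\mathbb R^2_+$ be compact and convex and contain a strictly positive point. Let $(a^\circ,b^\circ)$ maximize $ab$ on $X$. Consider contract games whose payoff pairs lie in $X$.*

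(i) *If $(a^\circ,b^\circ)$ is one of the contracts, it is selected.*

(ii) *For every $\eta>0$ there is a $\delta>0$, depending only on $X$ and $\eta$, with the following property. If some contract lies within $\delta$ of $(a^\circ,b^\circ)$, then the set of contracts within $\eta$ of $(a^\circ,b^\circ)$ is selected.*

PROOF: Write $y$ for Column's marginal of $x$. Fix a reference contract $*$, and put

$$u_j=a_j/a_*,\qquad v_j=b_j/b_*,\qquad M=\max_j\frac{u_j+v_j}2\ge1,\qquad p=\frac1{1+M}.$$

*Step 1: Every record $g$ has $r(g,c_j)=0$ for some $j$.*

Follow an infinite free path from $g$, and let $V(t)=\max_ja_jy_j(t)$. Suppose that at some time contract $j$ is a best reply for Column and yields Row at least $V-\zeta$. If both play $j$ from then on, these two properties persist, and $c_j$ is reached within two units of time. By continuity of $I_1$, the cost tends to zero uniformly with $\zeta$. Since there are finitely many contracts, it suffices to find such a time for every $\zeta>0$.

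This is immediate if the players ever have a common best reply. Otherwise, at almost every time Column puts no weight on any maximizer of $a_jy_j$, so $V$ is nonincreasing. Choose $t$ with $V(t)-V(t+1)\le\zeta$, and let $j$ be a maximizer at time $t+1$. Since $y_j(t+1)>0$, Column puts weight on $j$ on a subset of $[t,t+1]$ of positive measure. Let $t_0$ be the essential supremum of this subset. By continuity, $j$ is a best reply for Column at $t_0$. Moreover

$$a_jy_j(t_0)\ge a_jy_j(t+1)=V(t+1)\ge V(t_0)-\zeta,$$

as required.

*Step 2: $R(c_*)\ge C(p,p)$.*

For $j\ne*$ put

$$\alpha_j=\min\Big\{\frac1{1+u_j},\frac34\Big\},\qquad\beta_j=\min\Big\{\frac1{1+v_j},\frac34\Big\}.$$

Then $\alpha_j\beta_j\ge p^2$. If neither equals $3/4$, this follows from $(1+u_j)(1+v_j)\le(1+M)^2$. Otherwise $\alpha_j\beta_j\ge3/(4(1+2M))$, which is at least $p^2$ because $(3M+1)(M-1)\ge0$.

By (8), $\xi_q(\lambda)$ is a power series in $q$ with nonnegative coefficients. The Cauchy–Schwarz inequality therefore gives $\xi_{\alpha_j}\xi_{\beta_j}\ge\xi_p^2$. Also by (8), $\xi_q(\lambda)\le1/(1+\lambda)$ whenever $q\le3/4$.

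We apply Lemma 2 with $f_{1j}=\xi_{\beta_j}$, $f_{2j}=\xi_{\alpha_j}$, and $w=\xi_p^2$. By symmetry it is enough to verify (11) for Row and a contract $j\neq *$. Let $\omega$ be the weight that $y$ gives to contracts other than $j$ and $*$. If $\omega=1$, then $Z_2=0$ and there is nothing to prove. Otherwise put

$$\xi=\xi_{\alpha_j},\qquad\rho=\frac{y_j}{1-\omega},\qquad\kappa=\frac\omega{1-\omega},\qquad d=d_{\alpha_j}(\rho).$$

If $j$ is a best reply to $z$, then $z_j\ge\alpha_j(z_j+z_*)$. Writing $\zeta=1-z_j-z_*$, the chain rule for relative entropy gives

$$D(z\|y)\ge\zeta\log\frac\zeta\omega+(1-\zeta)\log\frac{1-\zeta}{1-\omega}+(1-\zeta)d.$$

Minimizing over $\zeta$, we obtain

$$I_1(j|x)\ge-\log\big(\omega+(1-\omega)e^{-d}\big)=\int_0^d\frac{ds}{1+\kappa e^s}.\tag{13}$$

On the other hand, the right side of (11) is at most

$$\int_0^\infty\big(\xi\,[1-\omega(1+\lambda)]-y_j\big)_+d\lambda
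=\int_0^\infty\frac{\big(\xi\,(1-\kappa\lambda)-\rho\big)_+}{1+\kappa}\,d\lambda
\le\int_0^\infty(\xi-\rho)_+\frac{(1-\kappa\lambda)_+}{1+\kappa}\,d\lambda.\tag{14}$$

Let $s(\lambda)=\int_0^\lambda(\xi-\rho)_+$. Then $s(\infty)=d$ by (9), and $e^{s(\lambda)}\le1+\lambda$. Hence

$$(1-\kappa\lambda)_+(1+\kappa e^{s(\lambda)})\le(1-\kappa\lambda)_+(1+\kappa+\kappa\lambda)\le1+\kappa.$$

Changing variables from $\lambda$ to $s$ shows that the last integral in (14) is at most the integral in (13). This proves (11).

*Step 3: If $u_jv_j\le1$, then $r(c_j,c_*)\le Q(u_j,v_j)$, where*

$$Q(u,v)=C\Big(\frac u{1+u},\frac v{1+v}\Big).$$

*Moreover, $Q(u,v)<C(\frac12,\frac12)$ whenever $u,v\ge0$, $u+v\le2$, and $(u,v)\ne(1,1)$.*

The first claim is Lemma 3 with $E'=\{j,*\}^2$ and $E=\{c_*\}$. Its two thresholds sum to at most one exactly when $u_jv_j\le1$.

For the second claim, fix $\lambda$ and put $\chi(u)=\xi_{u/(1+u)}(\lambda)$. By (8), $\chi(u)$ is a positive multiple of $1-\sqrt{1-\tau+\tau/(1+u)}$. The square root is the Euclidean norm of the nonnegative convex functions $\sqrt{1-\tau}$ and $\sqrt{\tau/(1+u)}$, so it is convex. Thus $\chi$ is concave and strictly increasing, and

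$$\chi(u)\chi(v)\le\Big(\frac{\chi(u)+\chi(v)}2\Big)^2\le\chi\Big(\frac{u+v}2\Big)^2\le\chi(1)^2.$$

Equality holds throughout only if $u=v=1$. Now integrate over $\lambda$.

*Step 4: Conclusion.*

By convexity, $a/a^\circ+b/b^\circ\le2$ on $X$. For (i), take $*$ to be the Nash solution, so that $M=1$. Steps 1–3 and the triangle inequality give $r(g,c_*)<C(\frac12,\frac12)\le R(c_*)$ for all $g$, and Theorem 1 applies.

For (ii), let $X'$ be the compact set of points of $X$ at distance at least $\eta$ from $(a^\circ,b^\circ)$. On $X'$ the product $ab$ is bounded away from $a^\circ b^\circ$, and $Q(a/a^\circ,b/b^\circ)$ is bounded away from $C(\frac12,\frac12)$, in both cases from below. Take $*$ within $\delta$ of the Nash solution. As $\delta\to0$, we have $p\to\frac12$ uniformly over contract games in $X$. By continuity, for small $\delta$ every contract $j$ in $X'$ satisfies $u_jv_j<1$ and

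$$r(c_j,c_*)\le Q(u_j,v_j)<C(p,p)\le R(c_*).$$

These conventions are negligible by Theorem 1. Every record that is not a convention is negligible by Step 1, (5), and Theorem 1. ∎

Naidu, Hwang, and Bowles (2010) obtain the Nash solution in contract games by assuming that agents err only in their own favor. Hwang, Lim, Neary, and Newton (2018) show that other models of error lead to still other solutions. In the range (2), the Nash solution emerges however the mistakes are biased.

## 9. CONCLUSION

Adaptive play has two sources of randomness, and the length of memory determines which of them governs the long run. When mistakes are rare relative to misleading samples, but not exponentially rare in the length of memory, their form does not enter the resistances. In the two-person games treated above this gives predictions that hold across all such mistakes, and these predictions can differ from the ones obtained by counting mistakes.

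Several questions are left open. We have not shown that the finiteness assumption of Theorem 2 holds generically, so we do not claim a complete selection in every game. Our bounds give no explicit value of $A$, and they do nothing to shorten the long waiting times familiar from this literature. We have assumed uniform sampling, and other sampling schemes would in general produce other costs. Finally, at the two ends of the range (2), mistakes and sampling error have comparable effects. Theorem 3 shows that the form of the mistakes matters there, but the way in which one regime gives way to the next remains to be described.

## APPENDIX

We prove Lemma 1 and the triangle inequality. Let $\sigma=|S^*|$, and let $\pi$ be the uniform distribution on $S^*$. For $s\in S^*$,

$$y\ge\theta\pi\quad\text{implies}\quad I(s|y)\le n\log(\sigma/\theta).\tag{15}$$

Let $H_t$ be the state in period $tm$, with $H_0$ distributed according to $\mu$.

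LEMMA 4: (i) *For each $K$, uniformly in $h$ and $s$,*

$$P(s|h)\le\exp\big(-k[\min\{I(s|x(h)),K\}-o(1)]\big).$$

(ii) *For each $\theta>0$, we have $P(s|h)\ge\exp(-k[I(s|y)+o(1)])$, uniformly over $s\in S^*$, vectors $y\ge\theta\pi$ supported on $S^*$, and states with $x(h)\ge y$.*

PROOF: Write $x=x(h)$, and let $(l)_j$ denote the falling factorial. Player $i$'s sample has frequencies $z$ with probability

$$\frac{k!}{\prod_\omega(kz(\omega))!}\cdot\frac{\prod_\omega\big(mx_{-i}(\omega)\big)_{kz(\omega)}}{(m)_k},$$

where $\omega$ ranges over $S_{-i}$. There are at most $(k+1)^{|S|}$ possible $z$. The multinomial coefficient lies between $(k+1)^{-|S|}\prod z^{-kz}$ and $\prod z^{-kz}$. The probability is therefore at most $e^{-kD(z\|x_{-i})}(1-k/m)^{-k}$. Since $k\to\infty$ and $k/m\to0$, it follows that $p_i(a|h)\le e^{-k(I_i(a|x)-o(1))}$. Together with (1) and (2), this proves (i).

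In (ii), for $z$ supported on $S^*_{-i}$ the probability is at least

$$(k+1)^{-|S|}\,e^{-kD(z\|y_{-i})}\big(1-\sigma k/(\theta m)\big)^k.$$

By nondegeneracy, the beliefs on $S^*_{-i}$ to which $s_i$ is a best reply form a polytope with nonempty interior in $\Delta(S^*_{-i})$. So all its points are within $o(1)$ of sample frequencies in the polytope. The functions $D(\cdot\|y_{-i})$ are equicontinuous. Ties and mistakes cost a factor of at most $2|S_i|$. This proves (ii). ∎

LEMMA 5: (i) *If $G\subset\mathcal R$ is closed and disjoint from $\mathcal R^*$, then $\mu(G)\lesssim0$.*

(ii) *Let $\mathcal P\subset\mathcal R^{T+1}$ be closed, and suppose that all its members lying in $\mathcal R^*$ cost more than $\beta$. Then for every set $O$,*

$$\Pr\{H_0\in O,\ (H_0,\dots,H_T)\in\mathcal P\}\lesssim\mu(O)\,e^{-N\beta}.$$

PROOF: By Lemma 4(i) and the uniform continuity of $\min(I,K)$, each continuation $H_1,\dots,H_T$ of $H_0$ has probability at most $e^{-N(L_K-o(1))}$. There are only $|S|^{mT}=e^{o(N)}$ continuations. If $L>\beta$ on a compact set of paths, the increasing open sets $\{L_K>\beta\}$ cover it. So for some $K$ and some $\beta'>\beta$, we have $L_K>\beta'$ on a neighborhood of the set. Given any $H_0$, this neighborhood eventually has probability at most $e^{-N\beta}$.

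On a path in $\mathcal R$ of finite cost, the segments $g_l,g_{l+1},\dots$ are supported on $S^l$. This follows by induction, because $I(s|x)=\infty$ when $x$ is supported on $S^l$ and $s\notin S^{l+1}$. Hence for a suitable $T$, every path of length $T$ in $\mathcal R$ that ends in $G$ has infinite cost. Stationarity gives (i).

For (ii), apply the first paragraph to $\mathcal P\cap(\mathcal R^*)^{T+1}$. By compactness, every member of $\mathcal P$ outside the resulting neighborhood has a segment at distance at least some fixed $\delta>0$ from $\mathcal R^*$. These members are covered by (i) and stationarity. ∎

The next lemma is the only step in the proofs of Theorems 1 and 2 that uses the lower bound on the mistakes.

LEMMA 6: *For every $\eta>0$ there is a $\delta>0$ with the following property. Let $b=(g_0,\dots,g_T)$ be a path of finite cost. Let $O$ be the $\eta$-neighborhood of $g_T$ or, if $T\ge2$, any neighborhood of $g_T$.*

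(i) *From every record in $\mathcal R^*$ within $\delta$ of $g_0$ there is a path of length $T$ and cost at most $L(b)+\eta$ that ends in $O$.*

(ii) *Eventually, $\Pr\{H_T\in O\mid H_0=h\}\ge e^{-N(L(b)+\eta)}$ for all states $h$ within $\delta$ of $g_0$.*

PROOF: We choose small numbers $\theta<1/2$, then $\delta$, then $\theta'<\theta$. Only $\theta'$ will depend on $b$ and $O$. Require that $t_1=2\sigma\delta/\theta<1$. Define

$$\tilde b=\pi\ \text{ on }[0,\delta],\qquad\tilde b=(1-\theta)b+\theta\pi\ \text{ on }(\delta,1],\qquad\tilde b=(1-\theta')b+\theta'\pi\ \text{ on }(1,T].$$

Its last segment lies in $O$ if the parameters are small. If $\tilde b$ is preceded by any record within $\delta$ of $g_0$, its running mean at time $t$ is at least the vector $y(t)$ defined on $S^*$ by

$$y(t)(s)=\Big(\int_{\min(t-1,0)}^0b(\cdot)(s)-\delta\Big)_++\int_{\max(t-1,0)}^t\tilde b(\cdot)(s).$$

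Let $x(t)$ be the running mean of $b$. For $\delta\le t\le1$,

$$y(t)(s)\ge(1-\theta)\big(x(t)(s)-2\delta\big)_++\max(\delta,\theta t)/\sigma.$$

For $1\le t\le1+\delta$,

$$y(t)(s)\ge(1-\theta)\big(x(t)(s)-\delta\big)+\theta(1-\delta)/\sigma.$$

It follows that $y\ge x/(2\sigma)$ on $[\delta,t_1]$, that $y\ge(1-\theta)x$ on $[t_1,2]$, and that $y\ge(1-\theta')x$ thereafter. Also $y(t)\ge\theta t\pi$ for $t\le1$, and $y(t)\ge\theta'\pi$ for $t\ge1$. By (3) and (15),

$$\int_\delta^T\sum_s\tilde b(t)(s)I(s|y(t))\,dt\le L(b)+n\Big[t_1\log2\sigma+2\log\frac1{1-\theta}+\theta\log\frac{e\sigma}\theta+T\log\frac1{1-\theta'}+T\theta'\log\frac\sigma{\theta'}\Big].\tag{16}$$

Choose the parameters, in the stated order, so that the added term is less than $\eta/3$ and $n\delta\log(e^2\sigma/\delta)<\eta/3$. On $[0,\delta]$ we have $y(t)\ge t\pi$, so this interval costs at most $n\delta\log(e\sigma/\delta)$. This proves (i).

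For (ii), prescribe $mT$ plays in $S^*$ whose step function converges to $\tilde b$, beginning with $\ell=\lceil\delta m/\sigma\rceil$ cycles through $S^*$. The first $k$ cycles can occur by mistake, with probability at least $e^{-n\sigma km/A}=e^{-o(N)}$.

After $j\ge k$ cycles, every profile in $S^*$ is in memory at least $j$ times. By nondegeneracy, any prescribed strategy is a best reply to some sample frequency $z$ on $S^*_{-i}$. The number of samples with that frequency is at least $\prod_\omega\binom j{kz(\omega)}\ge\binom jk$. So the strategy is played with probability at least $(j/em)^k/(2|S_i|)$. Using $\ell!\ge(\ell/e)^\ell$, the remaining initial cycles have probability at least

$$\exp\big(-N[n\delta\log(e^2\sigma/\delta)+o(1)]\big).$$

At each later time $t$, the frequencies in memory are at least $(1-o(1))y(t)$, uniformly in $h$ and $t$. On $[\delta,T]$ the function $y$ is continuous and bounded away from zero on $S^*$, so $I(s|y(t))$ is continuous in $t$. By Lemma 4(ii), the remaining plays have log-probability at least $-N$ times the left side of (16), less $o(N)$. This proves (ii). ∎

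Part (i) allows a path ending near $g'$ to be joined to a path starting near $g'$, at arbitrarily small extra cost and with an arbitrarily small change of endpoint. This proves the triangle inequality. By appending a cheap loop, it also shows that when $g'$ is recurrent, $r(g,g')$ can be computed from paths of length at least two.

PROOF OF LEMMA 1: The first assertion is Lemma 5(i). Take $\delta$ small enough to meet three requirements. The sets $K_a^\delta$ have disjoint closures. Every path between the closed $\delta$-neighborhoods of two of the sets $K_1,\dots,K_J,G$ costs more than the resistance between those sets minus $\eta/2$; this is possible by compactness. Finally, $3\delta$ is less than the number that Lemma 6 assigns to $\eta/4$. Put $O=\bigcup_aK_a^\delta$.

No infinite free path stays in the compact set $\mathcal R^*\setminus O$. By compactness and lower semicontinuity, there are $T_0$ and $\kappa>0$ such that every path of length $T_0$ in this set costs at least $\kappa$. Given $B$, Lemma 5(ii) therefore provides a $T$ such that, eventually,

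$$\Pr\{H_0,\dots,H_{T-1}\notin O\}\le e^{-BN}.\tag{17}$$

If $H_T\in G^\delta$, then either the event in (17) occurs or some earlier $H_t$ lies in some $K_a^\delta$. Apply Lemma 5(ii) to each $t$ and $a$. This proves (i).

For $j\ne l$ let $\varphi_{jl}$ be the probability that $H_0\in K_j^\delta$ and that the next visit to $O$ is in $K_l^\delta$. By (17), stationarity, and Lemma 5(ii),

$$\varphi_{jl}\lesssim\mu(K_j^\delta)\,e^{-N(r(K_j,K_l)-3\eta/4)}.\tag{18}$$

The restriction of $\mu$ to $O$ is invariant for the chain watched on $O$. Hence

$$\Phi:=\sum_{l\in\mathcal A,\ j\notin\mathcal A}\varphi_{lj}=\sum_{l\in\mathcal A,\ j\notin\mathcal A}\varphi_{jl}.\tag{19}$$

Cover $E^\delta$ by finitely many balls of radius $2\delta$ centered in $E$. For each center choose a path of length at least two and cost at most $\bar r+\eta/4$ that starts within $\delta$ of the center and ends in $K_b^\delta$. Let $T'$ be the greatest of their lengths. By Lemma 6(ii), eventually the chain moves from every state in $E^\delta$ to $K_b^\delta$ within $T'$ steps with probability at least $e^{-N(\bar r+\eta/2)}$. When it does so, one of the passages counted on the left of (19) begins at some time $t<T'$. Thus

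$$\mu(E^\delta)\,e^{-N(\bar r+\eta/2)}\le T'\Phi.$$

Together with (18) and (19), this proves (ii). ∎
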